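\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}

\title{Age of Information With Periodic Updates in Cache-Updating Trees: Optimal Phases Within a Polylogarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study age of information in tree networks of caches whose links transmit instantaneously and periodically, with arbitrary given periods and adjustable phases. The additive age formula of Kaswan and Ulukus points to periodic updating, but does not cover it. We first reduce the time-average expected age under independent arithmetic renewal updates with finite second moments to the periodic case. We show that computing it is \#P-hard already on a line with zero phases and integer periods written in binary. We then prove our main result: on an $n$-hop line with any periods, the best average age and the best maximum age over all phases are within a factor $2$ of each other, and lie between $D^*/2$ and $O(\log^2 n)D^*$, where $D^*$ is a shortest path quantity that involves no phases. The factor $\log^2 n$ cannot be replaced by $o(\sqrt{\log n/\log\log n})$. In a tree with $N$ links, a single choice of phases brings every user within a factor $O(\log^3N)$ of its own optimum. For integer periods, a randomized polynomial-time algorithm finds such phases with high probability. Finally, on a line that cycles through a fixed list of periods, the optimal age is $o(n)$. If these periods are algebraic numbers, it is $n^{1-1/k+o(1)}$, where $k$ is the dimension of the rational span of the update rates.
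\end{abstract}

\section{Introduction}

Content distribution networks, sensor backbones and in-vehicle systems keep copies of changing data in caches. These copies are often refreshed by timers, with each cache fetching from its upstream neighbor once per period. The freshness of a copy is measured by its age of information, which is the time elapsed since the copy left the source.

In this work, we consider a source that serves its users through a tree of such caches. Suppose that the $n$ links between the source and a user update according to independent renewal processes, with inter-update times $Y_1,\ldots,Y_n$ that have finite second moments. Kaswan and Ulukus \cite{KU23} proved that, for non-arithmetic distributions, the age $X(t)$ of the user satisfies
\begin{align}\label{eq:additive}
\lim_{t\to\infty}\E[X(t)]=\sum_{i=1}^n\frac{\E[Y_i^2]}{2\E[Y_i]}.
\end{align}
For a given mean, each summand is smallest when $Y_i$ is constant, so (\ref{eq:additive}) points to periodic updating. However, a constant distribution is arithmetic, i.e., supported on the multiples of a positive number. The time-average age for arithmetic distributions is left open in \cite{KU23}. Thus, the formula does not say how fresh a periodically updated network is, or how it should be operated.

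To see the difficulty, start with a single link of period $p$, whose average age is $p/2$. If we add more links of period $p$ that update at the same instants, the average age stays at $p/2$. If instead each link updates just before its upstream neighbor, every hop adds almost $p$. Hence, the phases of the timers, which play no role in (\ref{eq:additive}), can change the age by a factor of order $n$. When the periods differ, the links cannot always update together. A link may then be given a guard time, so that it waits for the upstream update. Long guard times delay every packet, while short ones let a packet pass quickly only when many timers nearly coincide. These coincidences depend on arithmetic relations among periods that may be far apart on the path, and their pattern may repeat only after an exponentially long time, or never. We ask what age the best phases achieve, and whether good phases can be found.

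The closest earlier works are the following. Additive formulas for memoryless links appear in \cite{Yates18,Talak17}. \cite{KU23b,KU25} extend the renewal analysis of \cite{KU23} to version age and to further topologies, and \cite{SU26} finds the order of the version age in rings with renewal links. \cite{MM24} expresses the age in Poisson networks through first passage percolation. The choice of phases has been studied in real-time systems, where chains of periodic tasks obey the same recursion up to a fixed delay per task. There, \cite{Martinez18} analyzes end-to-end delays and gives a heuristic for assigning offsets, and \cite{GB25} finds optimal phases for harmonic and certain semi-harmonic periods. For arbitrary periods, we know of no earlier efficient method with a guarantee better than the factor $2n$ that every choice of phases achieves in our model.

In this paper, we first give the arithmetic counterpart of (\ref{eq:additive}). It has an additive part and a purely periodic part (Theorem~\ref{thm:arith}), and the periodic part is \#P-hard to compute (Theorem~\ref{thm:hard}). We then show that its optimum can nevertheless be characterized. For a line with periods $p_1,\ldots,p_n$, listed from the user, let
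\begin{align}\label{eq:Dintro}
D^*=\sup_{t\in\R}\ \min_{y_i\in p_i\Z}\Big(|t-y_1|+\sum_{i=2}^n|y_i-y_{i-1}|\Big).
\end{align}
This is the worst-case cost of a fictitious packet that uses the zero-phase timers, may move in both directions in time, and pays for the distance it moves. Let $\bar X^*$ and $\hat X^*$ be the infima, over all phases, of the time-average age and of the maximum age. Our main result (Theorem~\ref{thm:main}) is that, for all positive real periods and $n\ge2$,
\begin{align}\label{eq:main}
\tfrac12D^*\le\bar X^*\le\hat X^*\le\min\big\{2\bar X^*,\ O(\log^2n)\,D^*\big\}.
\end{align}
The phases that meet the last bound are explicit: solve the minimization in (\ref{eq:Dintro}) at $O(\log^2n)$ random times, and use the sum of the absolute jumps at each hop, plus a small margin, as its guard time. For integer periods this can be done in polynomial time. In a tree, one set of phases is near-optimal for all users at once, at the price of one more logarithm (Theorem~\ref{thm:tree}). Some power of $\log n$ is necessary in (\ref{eq:main}) (Theorem~\ref{thm:gap}); we do not determine the exact power. For lines that cycle through a fixed list of periods, we find the optimal age up to a constant factor, and it is always sublinear in $n$ (Theorem~\ref{thm:menu}). Finally, we present exact numerical examples. The results on optimal phases concern constant inter-update times only, and we have not optimized the constants.

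\section{Model and Notations}

The network is a tree rooted at the source, which always has age zero. At each update of a link, the downstream node instantly copies the packet of the upstream node. As in \cite{KU23}, simultaneous updates are processed from the source outward. We fix a user and number the links of its path backward, so that link $1$ enters the user and link $n$ leaves the source.

The inter-update times of link $i$ are i.i.d.~copies of a positive arithmetic random variable $Y_i$ with span $p_i$, i.e., $p_i$ is the largest number such that $Y_i\in p_i\Z$ almost surely. The link has a phase $\phi_i\in\R$, and its first update is at time $\phi_i\bmod p_i\in[0,p_i)$. Different links are independent. The ordinary renewal processes of \cite{KU23} correspond to $\phi=0$. Let $A_i(t)$ be the time since the last update of link $i$ at or before $t$, with $A_i(t)=t$ if there is none. With zero initial ages, the recursion of \cite{KU23} gives
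\begin{align}\label{eq:rec}
X(t)=\sum_{i=1}^n\Delta_i(t),\qquad \Delta_i(t)=A_i\Big(t-\sum_{j<i}\Delta_j(t)\Big).
\end{align}

A link is \emph{periodic} if $Y_i=p_i$. For periodic links, we let updates occur at all times in $\phi_i+p_i\Z$, which changes the age only for $t<\sum_ip_i$. Then $A_i(t)=(t-\phi_i)\bmod p_i$, and we denote the age by $X_\phi(t)$.

Let $\mathbb{T}=\prod_{i=1}^n\R/p_i\Z$. A \emph{lift} of $g\in\mathbb{T}$ is a vector $u\in\R^n$ with $u_i\equiv g_i\pmod{p_i}$ for all $i$. We always set $u_0=0$, and call $u$ \emph{increasing} if $u_0\le u_1\le\cdots\le u_n$. Define
\begin{align}
V(u)&=\sum_{i=1}^n|u_i-u_{i-1}|,\\
D(g)&=\min\{V(u):u\text{ is a lift of }g\},\\
\Psi(g)&=\min\{V(u):u\text{ is an increasing lift of }g\}.
\end{align}
For an increasing lift, $V(u)=u_n$, and this is minimized by taking $u_1,u_2,\ldots$ in turn as small as possible. That is exactly the recursion (\ref{eq:rec}), so with $\one=(1,\ldots,1)$,
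\begin{align}\label{eq:XPsi}
X_\phi(t)=\Psi(t\one-\phi)\in\Big[0,\sum_ip_i\Big].
\end{align}

Let $G$ be the closure of $\{t\one:t\in\R\}$ in $\mathbb{T}$. It is a subtorus, and $t\one$ equidistributes with respect to its Haar probability measure $\mu$ by the Kronecker--Weyl theorem. Lift $G$ to a linear subspace of $\R^n$. The bounded function $\Psi(\cdot-\phi)$ is affine on each cell of a locally finite hyperplane arrangement, and each hyperplane either contains this subspace or meets it in a null set. Hence, the restriction of the function to $G$ is continuous $\mu$-almost everywhere, and the time average exists. The average age and the maximum age are
\begin{align}
\bar X(\phi)=\lim_{T\to\infty}\frac1T\int_0^TX_\phi(t)\,dt=\int_G\Psi(g-\phi)\,d\mu(g),\qquad
\hat X(\phi)=\sup_tX_\phi(t),
\end{align}
and $\bar X^*$, $\hat X^*$ are their infima over $\phi$. Since $D$ is continuous, substituting $u_i=t-y_i$ in (\ref{eq:Dintro}) gives $D^*=\max_{g\in G}D(g)$.

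We will repeatedly use three facts. First, with $p_{\max}=\max_ip_i$,
\begin{align}\label{eq:trivial}
p_{\max}/2\le D^*\le np_{\max}/2.
\end{align}
For the lower bound take $t=p_{\max}/2$, and for the upper bound take each $u_i$ nearest to $u_{i-1}$. Second, deleting links increases neither $D^*$ nor $\hat X(\phi)$, since deleting coordinates of a lift does not increase $V$ and keeps an increasing lift increasing. Third, by (\ref{eq:rec}), the maximum age of a concatenation of lines is at most the sum of their maximum ages. Finally, $\|x\|$ denotes the distance from a real number $x$ to $\Z$.

\section{Age in Networks with Arithmetic Updates}

\subsection{Two-Hop Network}

Consider two periodic links. The time average of $\Delta_1(t)$ is $p_1/2$, and $\Delta_2(t)$ runs through the values $(\phi_1-\phi_2+jp_1)\bmod p_2$, $j\in\Z$. If $p_1/p_2$ is irrational, these values equidistribute in $[0,p_2)$, and $\bar X(\phi)=(p_1+p_2)/2$, in agreement with (\ref{eq:additive}). Otherwise, let $p_1\Z+p_2\Z=\gamma\Z$ with $\gamma>0$. The values then form a grid of spacing $\gamma$, which gives
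\begin{align}\label{eq:twohop}
\bar X(\phi)=\frac{p_1+p_2}{2}+\big((\phi_1-\phi_2)\bmod\gamma\big)-\frac\gamma2.
\end{align}
Thus, the additive formula acquires a correction that depends on both links. We next show that, for any arithmetic distributions, all such corrections come from a periodic network.

\subsection{Multi-Hop Network}

Let $K_1,\ldots,K_n$ be independent, with $\PP(K_i=jp_i)=p_i\PP(Y_i>jp_i)/\E[Y_i]$ for $j=0,1,\ldots$. For any vector $K$, define the shifted phases $\phi_i^K=\phi_i+\sum_{j<i}K_j$.

\begin{theorem}\label{thm:arith}
For independent arithmetic links with $\E[Y_i^2]<\infty$,
\begin{align}\label{eq:arith}
\lim_{T\to\infty}\frac1T\int_0^T\E[X(t)]\,dt=\sum_{i=1}^n\Big(\frac{\E[Y_i^2]}{2\E[Y_i]}-\frac{p_i}{2}\Big)+\E\big[\bar X(\phi^K)\big],
\end{align}
where $\bar X$ refers to the periodic line whose periods are the spans $p_i$.
\end{theorem}

\begin{Proof}
From the first update of link $i$ onward, write $A_i(t)=((t-\phi_i)\bmod p_i)+K_i(t)$, and before it set $K_i(t)=0$. The probability that $K_i(t)=jp_i$ is the probability of an update at the corresponding point of $\phi_i+p_i\Z$, multiplied by $\PP(Y_i>jp_i)$. The first factor tends to $p_i/\E[Y_i]$ by the lattice renewal theorem \cite[Ch.~XIII]{Feller}. Since $\sum_jj\PP(Y_i>jp_i)<\infty$, dominated convergence shows that $K_i(t)\to K_i$ in total variation, and that $\E[K_i(t)]$ is bounded and tends to
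\begin{align}
\E[K_i]=\frac{p_i^2}{\E[Y_i]}\sum_{j\ge0}j\,\PP(Y_i>jp_i)=\frac{\E[Y_i^2]}{2\E[Y_i]}-\frac{p_i}2.
\end{align}

Let $\tau_i=t-\sum_{j<i}\Delta_j(t)$ and $\tilde K_i=K_i(\tau_i)$. The time $\tau_i$ depends only on links $1,\ldots,i-1$. Hence, every $\E[\Delta_i(t)]$ is bounded in $t$, and $\tau_i\to\infty$ in probability. Conditioning on links $1,\ldots,i-1$ for each $i$ in turn shows that the vector $\tilde K$ converges to $K$ in total variation, and that $\E[\tilde K_i]\to\E[K_i]$.

With probability tending to one, $\tau_i\ge p_i$ for all $i$. On this event, the remainders $\rho_i=\Delta_i(t)-\tilde K_i$ satisfy
\begin{align}
\rho_i=\Big(t-\sum_{j<i}\rho_j-\phi_i^{\tilde K}\Big)\bmod p_i,
\end{align}
so that $\sum_i\rho_i=X_{\phi^{\tilde K}}(t)$. Both sides of this last equality always lie in $[0,\sum_ip_i]$. Therefore, $\E[X(t)]=\sum_i\E[K_i]+\E[X_{\phi^K}(t)]+o(1)$. Averaging over $t$ and using bounded convergence gives (\ref{eq:arith}).
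\end{Proof}

If the phases are independent and uniform, every delay in the periodic line is uniform, and the last term of (\ref{eq:arith}) has mean $\sum_ip_i/2$. Thus, for arithmetic links, (\ref{eq:additive}) is the average over random phases. For given phases, the next theorem rules out an efficiently computable extension of (\ref{eq:twohop}), unless all of \#P can be computed in polynomial time.

\begin{theorem}\label{thm:hard}
Computing $\bar X(0)$ for a periodic line with integer periods written in binary is \#P-hard.
\end{theorem}

\begin{Proof}
Let $a_1,\ldots,a_r,b$ be positive integers, let $\xi_1,\ldots,\xi_r$ be independent and uniform on $[0,1]$, and let $Z=\sum_ia_i\xi_i$. Dyer and Frieze \cite{DF88} proved that computing the volume $v=\PP(Z\le b)$ is \#P-hard. By inclusion-exclusion, $v$ is an integer multiple of $1/Q$, where $Q=r!\prod_ia_i$. By the symmetry $\xi_i\mapsto1-\xi_i$, we may assume that $\sum_ia_i\le2b$.

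Set $a_0=b$ and $B=200r^2Q$. For $0\le i\le r$, let
\begin{align}
b_i=a_iB+i,\qquad M=\prod_{0\le j<l\le r}|b_j-b_l|,\qquad q_i=b_iM+1.
\end{align}
The $b_i$ are distinct, and all these numbers have polynomially many bits. A prime dividing two of the $q_i$ would divide their difference, and hence $M$, which is impossible. Thus, the $q_i$ are pairwise coprime.

Consider the line with periods $q_0,q_1,\ldots,q_r,q_0$. The first hop leads back to a multiple of $q_0$. Over a full cycle, the residues of this multiple modulo $q_1,\ldots,q_r$ are independent and uniform by the Chinese remainder theorem. Hence, the next $r$ delays are independent and uniform on $\{0,\ldots,q_i-1\}$, and their sum is distributed as $S=\sum_{i=1}^r\lfloor q_i\xi_i\rfloor$. The last hop returns to a multiple of $q_0$, so
\begin{align}
\bar X(0)=q_0/2+q_0\,\E\big[\lceil S/q_0\rceil\big].
\end{align}
For $j=0,1,2$, we have $|(S-jq_0)/(BM)-(Z-jb)|\le4r^2/B$. Therefore, $\lceil S/q_0\rceil=\lceil Z/b\rceil$ unless $Z$ is within $4r^2/B$ of $0$, $b$ or $2b$. The density of $Z$ is at most $1$, so this exception has probability at most $24r^2/B$. Both ceilings lie in $[0,3]$, and $\E[\lceil Z/b\rceil]=2-v$. Thus, $\bar X(0)$ gives $v$ up to an error of $72r^2/B<1/(2Q)$, which determines $v$ exactly.
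\end{Proof}

\section{Optimal Phases in Networks with Tree Structure}

From now on, all links are periodic.

\subsection{Multi-Hop Network}

We begin with the lower bound. Subtracting two packet trajectories cancels the phases, while adding them doubles the phases. The averaging step below is familiar from the study of covering radii of lattices \cite{GMR05}.

\begin{lemma}\label{lem:sub}
For all phases $\phi$, we have $D^*\le2\bar X(\phi)$ and $\hat X(2\phi)\le2\bar X(\phi)$.
\end{lemma}

\begin{Proof}
Let $g,x\in G$. The difference of lifts of $g+x-\phi$ and $x-\phi$ is a lift of $g$. The sum of increasing lifts of $g-x-\phi$ and $x-\phi$ is an increasing lift of $g-2\phi$. Since $V$ is a norm,
\begin{align}
D(g)&\le\Psi(g+x-\phi)+\Psi(x-\phi),\\
\Psi(g-2\phi)&\le\Psi(g-x-\phi)+\Psi(x-\phi).
\end{align}
When we integrate over $x$ with respect to $\mu$, both right-hand sides become $2\bar X(\phi)$.
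\end{Proof}

In the other direction, lifts yield phases as soon as their jumps obey bounds that do not depend on the time.

\begin{lemma}\label{lem:guard}
Given guard times $\sigma_i\ge0$, let $\phi_i=-(\sigma_1+\cdots+\sigma_i)$. If $t\one$ has a lift $u$ with $|u_i-u_{i-1}|\le\sigma_i$ for all $i$, then $X_\phi(t)\le2\sum_i\sigma_i$.
\end{lemma}

\begin{Proof}
The vector $u-\phi$ is a lift of $t\one-\phi$ whose $i$th jump lies in $[0,2\sigma_i]$. The claim follows from (\ref{eq:XPsi}).
\end{Proof}

The definition of $D^*$ bounds only the sum of the jumps. Different times may have their large jumps at different hops, so guarding each hop against its worst case could cost order $nD^*$. The next lemma, which is the main step, shows that the jumps of a few random lifts suffice to guard all times.

Let $N\ge\max\{n,2\}$ be an integer, and set
\begin{align}
h=\lceil\log_2N\rceil,\qquad m=6h+12,\qquad\delta=p_{\max}/N.
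\end{align}
Let $H$ be a closed subgroup of $G$, with Haar probability measure $\mu_H$. Draw $g^1,\ldots,g^{hm}$ independently from $\mu_H$. Let $u^k$ be a lift of $g^k$, chosen as a measurable function of $g^k$, with $V(u^k)\le3D^*$. Define
\begin{align}\label{eq:sigma}
\sigma_1=p_1+\sum_{k=1}^{hm}|u_1^k|,\qquad\sigma_i=\delta+\sum_{k=1}^{hm}|u_i^k-u_{i-1}^k|\quad(2\le i\le n).
\end{align}

\begin{lemma}\label{lem:cover}
With probability at least $1-N^{-2}$, every $g\in H$ has a lift $u$ with $|u_i-u_{i-1}|\le\sigma_i$ for all $i$.
\end{lemma}

\begin{Proof}
For a real function $f$ on a set $C$, write $\osc_Cf=\sup_Cf-\inf_Cf$. For $0\le\ell\le h$, cut $\{1,\ldots,n\}$ into consecutive blocks of length $2^\ell$, the last of which may be shorter. A \emph{solution} for a block $I$ of level $\ell$ consists of a measurable set $C\subseteq H$ with $\mu_H(C)\ge3/4$ and measurable functions $v_i:C\to\R$, $i\in I$, such that $v_i(g)\equiv g_i\pmod{p_i}$ and
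\begin{align}
\osc_Cv_i&\le p_i+\sum_{k\le\ell m}|u_i^k|&&(i\in I),\label{eq:invA}\\
\osc_C(v_i-v_{i-1})&\le\delta+\sum_{k\le\ell m}|u_i^k-u_{i-1}^k|&&(i-1,i\in I).\label{eq:invB}
\end{align}
We construct solutions level by level, in such a way that those of level $\ell$ depend only on $g^1,\ldots,g^{\ell m}$. At level $0$, take $C=H$ and $v_i(g)\in[0,p_i)$.

Suppose that all blocks of level $\ell<h$ have solutions, and condition on $g^1,\ldots,g^{\ell m}$. A block of level $\ell+1$ that is also a block of level $\ell$ keeps its solution. Any other block $I$ is the union of two blocks of level $\ell$, one ending at some link $j-1$ and the other starting at link $j$. We join their solutions in two steps.

\emph{Step 1: restriction.} The two sets intersect in a set of measure at least $1/2$, on which all $v_i$, $i\in I$, are defined. On this set, all the bounds (\ref{eq:invA}) and (\ref{eq:invB}) hold, except possibly (\ref{eq:invB}) for $i=j$. By (\ref{eq:invA}), (\ref{eq:trivial}) and $|u_i^k|\le V(u^k)$,
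\begin{align}
\osc(v_j-v_{j-1})\le2(p_{\max}+3hmD^*)\le4hmNp_{\max}=4hmN^2\delta.
\end{align}
Cover the range of $v_j-v_{j-1}$ by $4hmN^2$ intervals of length $\delta$, and keep a preimage of largest measure. This gives a set $C_0$ of measure
\begin{align}
\alpha\ge\frac1{8hmN^2}
\end{align}
on which (\ref{eq:invA}) and (\ref{eq:invB}) hold for the whole block $I$.

\emph{Step 2: expansion.} For $s=1,\ldots,m$, put $k=\ell m+s$ and $C_s=C_{s-1}\cup(C_{s-1}+g^k)$. Extend the functions to the new points by
\begin{align}
v_i(g)=v_i(g-g^k)+u_i^k,\qquad g\in C_s\setminus C_{s-1},\ i\in I.
\end{align}
This preserves the congruences. It increases $\osc v_i$ by at most $|u_i^k|$, and $\osc(v_i-v_{i-1})$ by at most $|u_i^k-u_{i-1}^k|$. Hence, (\ref{eq:invA}) and (\ref{eq:invB}) hold on $C_m$ with $\ell+1$ in place of $\ell$. Note that all blocks of the level use the same $m$ samples, and that (\ref{eq:invB}) charges each block only for the jumps inside it.

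It remains to bound $\mu_H(C_m)$, for which we use the second moment argument of Erd\H{o}s and R\'enyi \cite{ER65}. Let $x$ be an independent sample from $\mu_H$, and consider the $2^m$ points
\begin{align}
x_\epsilon=x-\sum_{s=1}^m\epsilon_sg^{\ell m+s},\qquad\epsilon\in\{0,1\}^m.
\end{align}
We have $x\in C_m$ if and only if some $x_\epsilon$ lies in $C_0$. Each $x_\epsilon$ is uniform and independent of the $g^k$. For $\epsilon\ne\epsilon'$, the difference $x_\epsilon-x_{\epsilon'}$ is a combination of the $g^k$ with a coefficient $\pm1$, so it is uniform too. Thus, the points are pairwise independent. The number of them in $C_0$ has mean $\alpha2^m$ and variance at most $\alpha2^m$. Chebyshev's inequality gives $\E[1-\mu_H(C_m)]\le1/(\alpha2^m)$, and Markov's inequality then gives
\begin{align}
\PP\big(\mu_H(C_m)<3/4\big)\le\frac4{\alpha2^m}\le\frac{32hmN^2}{2^m}\le N^{-3}.
\end{align}
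The last step uses $2^m\ge4096\cdot2^hN^5$ and $32hm=192h(h+2)\le4096\cdot2^h$.

There are $n-1$ joins in total. Hence, with probability at least $1-N^{-2}$, we obtain a solution $(C,v)$ for the block $\{1,\ldots,n\}$ of level $h$. Now let $g\in H$ be arbitrary. Since $\mu_H(C)>1/2$, there is $x\in C$ with $x+g\in C$. Then $u=v(x+g)-v(x)$ is a lift of $g$. By (\ref{eq:invA}), $|u_1|\le\sigma_1$, and by (\ref{eq:invB}), $|u_i-u_{i-1}|\le\sigma_i$ for $i\ge2$.
\end{Proof}

Let $\Gamma_N=10+6hm=O(\log^2N)$. Taking $N=n$ in the next theorem gives (\ref{eq:main}).

\begin{theorem}\label{thm:main}
For a line with any positive real periods and any $N\ge\max\{n,2\}$,
\begin{align}
\tfrac12D^*\le\bar X^*\le\hat X^*\le2\bar X^*,
\end{align}
and there are phases with $\hat X(\phi)\le\Gamma_ND^*$. For integer periods, a randomized algorithm finds such phases with probability at least $1-N^{-2}$, in expected time polynomial in $N$ and the binary input length.
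\end{theorem}

\begin{Proof}
The displayed inequalities follow from Lemma~\ref{lem:sub}. By (\ref{eq:trivial}), the guard times (\ref{eq:sigma}) satisfy
\begin{align}\label{eq:total}
2\sum_i\sigma_i\le2\,(2p_{\max}+3hmD^*)\le(8+6hm)D^*.
\end{align}
Lemma~\ref{lem:cover}, with $H=G$ and lifts that minimize $V$, together with Lemma~\ref{lem:guard}, gives the required phases.

For integer periods, take $H=\{t\one:t\in\Z\}$, which we sample by drawing a uniform integer modulo the least common multiple of the periods. The two lemmas bound $X_\phi(t)$ by (\ref{eq:total}) at all integer times. The age grows at most at unit rate, so passing to real times adds at most $1\le2D^*$.

It remains to compute a lift of a given $g\in H$ with $V\le3D^*$. First delete the links with $p_i<p_{\max}/n$. A minimizing lift for the remaining links has $V\le D^*$, and hence $|u_i|\le np_{\max}/2$. This leaves at most $n^2+1$ candidates for each coordinate, so such a lift is a shortest path in a layered graph of polynomial size. Now restore the deleted links in increasing order, choosing $u_i$ nearest to $u_{i-1}$. Restoring link $i$ increases $V$ by at most $p_i$, so the total increase is at most $p_{\max}\le2D^*$.
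\end{Proof}

The guarantee is one-sided in a useful way: the age under the constructed phases is, \emph{at every instant}, within a factor $2\Gamma_N$ of the best possible \emph{average} age. Moreover, the algorithm never evaluates the age, which is how it avoids Theorem~\ref{thm:hard}.

\subsection{Multi-Cast Network}

In a tree, users share links, and phases that suit one user may harm another. For a node $v$ other than the source, let $D_v^*$, $\hat X_v(\phi)$ and $\bar X_v^*$ refer to the path from the source to $v$. Thus, $\bar X_v^*$ is what $v$ could obtain if the whole network were tuned for it alone.

\begin{theorem}\label{thm:tree}
Consider a tree with $L$ leaves, at most $N\ge2$ links, and any positive real periods. There are phases such that, simultaneously for all nodes $v$,
\begin{align}
\hat X_v(\phi)\le32\,\Gamma_N(1+\log_2L)\,D_v^*\le64\,\Gamma_N(1+\log_2L)\,\bar X_v^*.
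\end{align}
For integer periods, a randomized algorithm finds such phases with probability at least $1-2/N$, in expected time polynomial in $N$ and the binary input length.
\end{theorem}

\begin{Proof}
We use a heavy path decomposition \cite{ST83}. At each internal node other than the source, continue the incoming link by an outgoing link that has the most leaves below it. Every other link starts a new path. Whenever a route from the source switches to a new path, the number of leaves below it at least halves. Hence, the route to $v$ consists of initial parts of at most $1+\log_2L$ paths.

Fix one path, with links $e_1,e_2,\ldots$ listed from the top, and let $D_j$ be the value of $D^*$ for the line formed by $e_1,\ldots,e_j$. The sequence $D_j$ is nondecreasing. Take any nondecreasing sequence $\tilde D_j$ with
\begin{align}\label{eq:estimate}
D_j/2\le\tilde D_j\le4D_j,
\end{align}
for example $\tilde D_j=D_j$. Cut the path into the segments on which $\kappa=\lfloor\log_2\tilde D_j\rfloor$ is constant. The segment with value $\kappa$ has $D^*\le2^{\kappa+2}$. Applying Theorem~\ref{thm:main} to each segment separately gives it maximum age at most $\Gamma_N2^{\kappa+2}$, and the same bound holds for any part of it.

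Suppose that the route to $v$ uses $e_1,\ldots,e_j$. The segments that these links meet have distinct values of $\kappa$, all with $2^\kappa\le\tilde D_j\le4D_v^*$. Their maximum ages therefore sum to at most $32\Gamma_ND_v^*$. Adding over the paths proves the first inequality, and Lemma~\ref{lem:sub} gives the second.

For the algorithm, we need to compute (\ref{eq:estimate}). Consider the line $e_1,\ldots,e_j$ with its group $H$ of integer times, and let $g_0$ maximize $D$ on $H$. Then $D(g_0)\ge D_j-1/2$. Since $D(g_0)\le D(g)+D(g_0-g)$, a uniform $g\in H$ has $D(g)\ge D(g_0)/2$ with probability at least $1/2$. Draw $2h$ samples, compute their lifts as in Theorem~\ref{thm:main}, and add $1/2$ to the largest value of $V$. The result satisfies (\ref{eq:estimate}) except with probability at most $N^{-2}$. Taking running maxima in $j$ makes the sequence nondecreasing and preserves (\ref{eq:estimate}). There are at most $N$ estimates and at most $N$ segments, so the total failure probability is at most $2/N$.
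\end{Proof}

With $L=1$, all nodes of a line are served within a factor $O(\log^2n)$ at once.

The tree structure matters for the algorithm. Consider a general directed network with $N$ links of period $1$, in which nodes keep their freshest packet. Let $\kappa\ge1$ be the largest number of link-disjoint directed trees that each connect the source to a given set of users. Staggering these trees evenly gives every user maximum age at most $1/\kappa$. Conversely, if every user had maximum age below $1/(\kappa+1)$, the links updating in each of $\kappa+1$ equal parts of a period would contain such a tree, a contradiction. Hence, the best worst-user maximum age lies in $[1/(\kappa+1),1/\kappa]$, and approximating $\kappa$ within a factor $N^{1/3-\epsilon}$ is NP-hard \cite{CS06}.

\subsection{Necessity of a Logarithmic Factor}

We now show that $D^*$ does not determine the optimal age up to a constant. In the construction, the fictitious packet pays for the average of many linear forms, whereas guard times must accommodate most of these forms simultaneously.

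\begin{theorem}\label{thm:gap}
There is a constant $c>0$ such that, for infinitely many $n$, some $n$-hop line with real periods has $\bar X^*\ge c\sqrt{\log n/\log\log n}\;D^*$.
\end{theorem}

\begin{Proof}
Let $d\ge2$, and let $\beta$ be the volume of the Euclidean unit ball in $\R^d$, so that $(2/\sqrt d)^d\le\beta\le(5/\sqrt d)^d$. Set
\begin{align}
r=d^{-2},\qquad T=\lceil3/(\beta r^d)\rceil\le4/(\beta r^d),\qquad J=T/r,\qquad\eta=r\sqrt d/40.
\end{align}
If $x$ and $\omega$ are independent and uniform on $\R^d/\Z^d$, the points $x-j\omega$, $1\le j\le T$, are pairwise independent and uniform. By Chebyshev's inequality, the union $U$ of the balls of radius $r$ around $\omega,2\omega,\ldots,T\omega$ has expected measure at least $2/3$. Thus, we can fix $\omega\in(0,1)^d$, with $1,\omega_1,\ldots,\omega_d$ rationally independent, for which $U$ has measure greater than $1/2$. Then $U+U$ is the whole torus.

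For each $a\in\{\pm1\}^d$, a \emph{fast link of type $a$} has period $1/\lambda_a$, where
\begin{align}
\lambda_a=2^d+\langle a,\omega\rangle\in[2^{d-1},3\cdot2^{d-1}].
\end{align}
The line alternates between links of period $1$ and fast links, and has a link of period $1$ at each end. It consists of $J$ rounds, each containing every type once. Hence, $n=2^{d+1}J+1$.

\emph{Upper bound on $D^*$.} Given $t$, the point $\lfloor t\rfloor\omega$ lies in $U+U$. Thus, there is an integer $z$ with $|t-z|\le3T$ such that $z\omega\equiv\xi\pmod{\Z^d}$ and $\|\xi\|_2\le2r$. In (\ref{eq:Dintro}), choose $y_i=z$ on the links of period $1$, and the multiple of $1/\lambda_a$ nearest to $z$ on the links of type $a$. As $\lambda_az\equiv\langle a,\xi\rangle\pmod1$, this multiple is within $2^{1-d}|\langle a,\xi\rangle|$ of $z$. Since $\sum_a|\langle a,\xi\rangle|\le2^d\|\xi\|_2$, each round costs at most $8r$. Therefore,
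\begin{align}\label{eq:gapD}
D^*\le3T+8rJ=11T.
\end{align}

\emph{One round.} Fix any phases and one round. Let $c_a\in[0,1)$ be the phase of the period-$1$ link on the user side of the type-$a$ link, minus that on its source side, modulo $1$. In the recursion (\ref{eq:rec}), the time spent between these two links is $c_a$ plus a nonnegative integer. Call the round \emph{cheap} if $\sum_ac_a<\eta/3$. In a cheap round, the set $\mathcal A=\{a:\lambda_ac_a\le\eta\}$ contains more than half of $\{\pm1\}^d$.

The recursion enters the round at an update of its first period-$1$ link, and we index these updates by $z\in\Z$. Call $z$ \emph{open} if the round is then crossed in time less than $1$. In that case, each type $a$ takes exactly $c_a$. Its fast link must therefore update in an interval of length $c_a$ whose offset from $z$ does not depend on $z$. Hence, $\langle a,z\omega\rangle\bmod1$ lies in a fixed closed arc of length $\lambda_ac_a$. For a cheap round, it follows that the points $z\omega$ with $z$ open lie in one translate of
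\begin{align}
E=\{x\in\R^d/\Z^d:\|\langle a,x\rangle\|\le\eta\text{ for all }a\in\mathcal A\}.
\end{align}

We bound the measure of $E$. For each coordinate $j$, the set $\mathcal A$ contains two vectors that differ only in coordinate $j$. Thus, for $x\in E$, the point $2x$ has a representative $\xi\in[-2\eta,2\eta]^d$. For $a\in\mathcal A$, we have $\|\langle a,\xi\rangle\|\le2\eta$ and $|\langle a,\xi\rangle|\le2\eta d<1/2$. Therefore, $\xi$ belongs to the symmetric convex body
\begin{align}
\mathcal K=\{\xi\in[-2\eta,2\eta]^d:|\langle a,\xi\rangle|\le2\eta\text{ for all }a\in\mathcal A\}.
\end{align}
The map $x\mapsto2x$ preserves Haar measure, so the measure of $E$ is at most $\vol(\mathcal K)$.

A uniform point of $[-1,1]^d$ can be written as $y=\sum_{j\ge1}2^{-j}a^{(j)}$, with independent uniform sign vectors $a^{(j)}$. The points with $a^{(1)},\ldots,a^{(d)}\in\mathcal A$ form a set of volume at least $2^d\cdot2^{-d}=1$. For such $y$ and all $\xi\in\mathcal K$, we have $|\langle y,\xi\rangle|\le2\eta+2^{-d}\cdot2\eta d\le4\eta$. Hence, the polar body $\mathcal K^\circ$ has volume at least $(4\eta)^{-d}$. The Blaschke--Santal\'o inequality $\vol(\mathcal K)\vol(\mathcal K^\circ)\le\beta^2$ for symmetric convex bodies \cite{Schneider} now gives
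\begin{align}
\vol(\mathcal K)\le\beta^2(4\eta)^d\le2^{-d}\beta r^d\le\frac{4}{2^dT}=:\nu.
\end{align}
Since $E$ is closed and $z\omega$ equidistributes, the open integers of a cheap round have upper density at most $\nu$.

\emph{All rounds.} Suppose that $\hat X=\hat X(\phi)<T\sqrt d/240=J\eta/6$. A round that is not cheap takes time at least $\eta/3$, so at least $J/2$ rounds are cheap. For each $t$, at most $\hat X\le J/4$ rounds take time $1$ or more. Hence, at least $J/4$ cheap rounds are entered at open updates. Every round is entered within time $\hat X$ before $t$. Thus, for a given cheap round, the times $t$ at which it is entered at an open update have upper density at most $\hat X\nu$. Averaging over $t$ gives $J/4\le J\hat X\nu$, i.e., $\hat X\ge2^dT/16$, a contradiction.

Therefore, by Lemma~\ref{lem:sub} and (\ref{eq:gapD}), $\bar X^*\ge\hat X^*/2\ge\sqrt d\,D^*/5280$. Finally, $2^d\le n\le d^{O(d)}$, so $d=\Omega(\log n/\log\log n)$.
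\end{Proof}

\subsection{Networks with a Fixed List of Periods}

The logarithms disappear when a line cycles through a fixed list of $w$ periods. The corresponding rates $\lambda_1,\ldots,\lambda_w$, i.e., the reciprocals of the periods, generate a free abelian subgroup of $\R$. Its rank $k$ is the dimension of their rational span. Fix a basis $\omega=(\omega_1,\ldots,\omega_k)$ of this group, and define
\begin{align}
b(n)=\min_{z\in\Z^k\setminus\{0\}}\Big(|\langle z,\omega\rangle|+\frac{\|z\|_1}{n}\Big).
\end{align}
Here, $|\langle z,\omega\rangle|$ is a beat frequency of the timers, and $\|z\|_1/n$ penalizes beats of high order.

\begin{theorem}\label{thm:menu}
For a line of $n\ge w$ links that cycles through the list, $D^*$, $\bar X^*$ and $\hat X^*$ are all $\Theta(1/b(n))$, with constants that depend only on the list and the basis. In particular, they are $o(n)$ and $\Omega(n^{1-1/k})$. If the periods are algebraic numbers, they are $n^{1-1/k+o(1)}$.
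\end{theorem}

\begin{Proof}
Below, $C$ denotes constants that depend only on the list and the basis. Let $z\ne0$. Then $f=\langle z,\omega\rangle$ is nonzero, and $f=\sum_jz_j'\lambda_j$ for integers $z'_j$ with $\sum_j|z'_j|\le C\|z\|_1$. Take $t=1/(2f)$ and a lift $u$ of $t\one$ with $V(u)\le D^*$. On some block of $w$ consecutive links, all $u_i$ are within $D^*/\lfloor n/w\rfloor$ of a common value $s$, where $|s|\le D^*$. For each rate $\lambda_j$, this block contains a link $i$ with $\lambda_j(t-u_i)\in\Z$. Hence, $\|f(t-s)\|\le C\|z\|_1D^*/n$, and
\begin{align}
\tfrac12=\|ft\|\le|f|D^*+C\|z\|_1D^*/n.
\end{align}
Choosing the $z$ that attains $b(n)$ gives $D^*=\Omega(1/b(n))$.

For the upper bound, we use Khinchin's flatness theorem \cite{KL88}: there is $F_k$ such that a convex body $\mathcal K\subset\R^k$ contains an integer point whenever $\max_{x\in\mathcal K}\langle z,x\rangle-\min_{x\in\mathcal K}\langle z,x\rangle>F_k$ for all nonzero $z\in\Z^k$. Let $R=F_k/b(n)$. For any $t$, the body
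\begin{align}
\{(t-s)\omega+x:|s|\le R,\ \|x\|_\infty\le R/n\}
\end{align}
has width at least $2Rb(n)>F_k$ in every such direction. Thus, there is $s$ with $|s|\le R$ and $\|\omega_j(t-s)\|\le R/n$ for all $j$. Every rate is an integer combination of the $\omega_j$, so $t\one$ has a lift with $|u_i-s|\le CR/n$ for all $i\ge1$. Lemma~\ref{lem:guard}, with $\sigma_1=R+CR/n$ and $\sigma_i=2CR/n$ for $i\ge2$, gives $\hat X^*=O(R)$. Together with Lemma~\ref{lem:sub}, this proves the first claim.

Since $\langle z,\omega\rangle\ne0$ for each $z\ne0$, we have $nb(n)\to\infty$. By the pigeonhole principle, there is $z\ne0$ with $\|z\|_1\le Cn^{1/k}$ and $|\langle z,\omega\rangle|\le Cn^{-1+1/k}$, so $b(n)=O(n^{-1+1/k})$. For rationally independent real algebraic $\omega_j$, Schmidt's theorem \cite{Schmidt70} states that $|\langle z,\omega\rangle|\ge c_\epsilon\|z\|_1^{-(k-1+\epsilon)}$ for all $z\ne0$ and every $\epsilon>0$, with $c_\epsilon>0$. Treating the cases $\|z\|_1\le n^{1/(k+\epsilon)}$ and $\|z\|_1>n^{1/(k+\epsilon)}$ separately gives $b(n)=\Omega(n^{-1+1/(k+\epsilon)})$, which completes the proof.
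\end{Proof}

On the same lines, independent non-arithmetic updates with the same rates give age $\Omega(n)$ by (\ref{eq:additive}). Thus, the gain from periodic updating with good phases is unbounded, whereas (\ref{eq:additive}) alone suggests only a factor $2$ over Poisson updating.

\section{Numerical Results}

All values in this section are obtained by exact calculation. We first take a $3$-hop line with zero phases and periods $4$, $6$ and $9$, for which the additive formula gives $9.5$ in every order. Table~\ref{tab:order} lists the true values, found by following (\ref{eq:rec}) over one cycle of length $36$. For example, in the order $(9,6,4)$, the updates at times $0,9,18,27$ deliver packets generated at times $0,4,16,24$. The average age is then $9/2+(0+5+2+3)/4=7$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$p_1$ & $p_2$ & $p_3$ & $\bar X(0)$ & $\hat X(0)$\\
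\hline\hline
9 & 6 & 4 & $7$ & $14$\\ \hline
4 & 6 & 9 & $7$ & $14$\\ \hline
6 & 9 & 4 & $22/3$ & $14$\\ \hline
4 & 9 & 6 & $22/3$ & $14$\\ \hline
9 & 4 & 6 & $15/2$ & $15$\\ \hline
6 & 4 & 9 & $15/2$ & $15$\\ \hline
\end{tabular}
\caption{Average and maximum age for all orders of three periods.}
\label{tab:order}
\end{table}

Unlike in the non-arithmetic case, the average age depends on the order of the links. The bound $\hat X(0)\le2\bar X(0)$ of Lemma~\ref{lem:sub} holds with equality in four of the six rows.

Next, we take the $11$-hop line with periods $101,2,101,3,101,5,101,7,101,11,101$, and let $q$ range over the five short periods. With zero phases, crossing the link of period $q$ and the following long link costs $101$, unless the current time is a multiple of $q$. By the Chinese remainder theorem, this exception has frequency $1/q$. Alternatively, we give each short link the phase of the long link on its user side, and make the next long link earlier by a guard time of $q-1$. The same two hops then always cost $q-1$.

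\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
phases & average age & value\\
\hline\hline
zero & $101/2+101\sum_q(1-1/q)$ & $427.52$\\ \hline
uniformly random (mean) & $6\cdot101/2+\sum_qq/2$ & $317.00$\\ \hline
guard times $q-1$ & $101/2+\sum_q(q-1)$ & $73.50$\\ \hline
\end{tabular}
\caption{Effect of the phases on an $11$-hop line, to two decimals.}
\label{tab:phases}
\end{table}

Table~\ref{tab:phases} shows that starting all timers together can be worse than leaving them uncoordinated, while short guard times reduce the age almost sixfold at the same update rates.

\end{document}
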